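\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage[shortlabels]{enumitem}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\id}{\mathrm{id}}

\title{A Uniqueness Theorem for Exact Linear Representations\\ of $C^1$ Time Warping Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-based function registration needs a representation of time warping in which one can form means, covariances and priors. The Centered Log-Ratio (CLR) transformation provides one. It maps warpings bijectively onto a linear space, and its mean commutes with composition, but it lacks the isometry of the Fisher-Rao framework. We ask whether another representation can do as well or better. We consider all Borel bijections from the group of $C^1$ warpings of $[0,1]$ with positive derivative onto a separable Banach space, assuming neither smoothness nor locality of the bijection. If the induced mean commutes with right composition and with time reversal, we prove that it is the CLR mean after one fixed change of the time axis. Without time reversal, the only further possibility is a log-derivative on a half-infinite time axis, with at most one additional scalar coordinate. Commuting with composition is also equivalent to Fisher consistency of the usual align-and-center estimator. We deduce that no such bijection makes warping an isometry of a continuous inner product. Finally, we use the Schwarzian derivative to show that the classification fails for $C^3$ warpings.
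\end{abstract}

\noindent\textbf{Keywords:} function registration $\cdot$ time warping functions $\cdot$ centered log-ratio $\cdot$ equivariant mean $\cdot$ Bayes space

\section{Introduction}

Functional observations usually differ both in the size of their features and in the times at which these features occur. Function registration accounts for the second kind of variability by time warping. In this paper the warpings form the group
\begin{equation}
G=\{\gamma\in C^1[0,1]\mid \gamma(0)=0,\ \gamma(1)=1,\ \dot\gamma>0\text{ on }[0,1]\}.
\label{eq:G}
\end{equation}
This set is not a linear space, so a statistical analysis of phase begins by choosing coordinates on it. Some methods average warpings pointwise \citep{tang2008}. The Fisher-Rao method uses the Square-Root-Velocity-Function (SRVF), which places the warpings on a sphere where composition is an isometry \citep{srivastava2011}. Gaussian priors are then built on a tangent space \citep{lu2017}, at the cost that some tangent vectors do not represent warpings.

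The Centered Log-Ratio (CLR) transformation, which comes from the analysis of densities \citep{egozcue2006,boogaart2014}, avoids this cost. It has been used for joint models of phase and amplitude \citep{hadjipantelis2015,happ2019}, for generative models of warping \citep{ma2024a}, and for model calibration \citep{tucker2026}. \citet{ma2024b} built a Bayesian registration framework on it. They noted that composition is not an isometry in CLR coordinates. They then showed that the CLR mean nevertheless commutes with composition, and used this \emph{mean property} in place of isometry to center the warpings and estimate the template. Their work leads to three questions: 1. Is the mean property really needed? 2. Which other exact linear representations have it? 3. Can a better representation be exactly linear and isometric at the same time?

We answer these questions for all Borel bijections from $G$ onto a separable Banach space. Firstly, the mean property is necessary and sufficient for Fisher consistency of the template estimator. Secondly, every representation with this property is given by $\log(F\circ\gamma)'$ modulo constants, for an essentially unique increasing function $F$, together with at most one more scalar coordinate. If the mean also commutes with time reversal, the extra coordinate is absent and the mean is exactly the CLR mean on the time axis $F$. Thirdly, no representation in this class is isometric for a continuous inner product.

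Previous uniqueness theorems for geometries of densities rely on transformations that leave a given density unchanged \citep{cencov1982,ay2015,bauer2016}. On an interval, the identity is the only warping with that property, so this approach is not available. We also do not assume that the representation is computed from derivatives of $\gamma$, or even that it is continuous. Its continuity, its local nature and the logarithm are all conclusions.

The paper proceeds as follows. Section \ref{sec:main} defines the representations and states the main results. Section \ref{sec:clock} explains how the time axis $F$ is recovered from an abstract representation. Section \ref{sec:effects} examines the assumptions through examples and compares the results with earlier ones. Section \ref{sec:disc} lists open problems. The proofs are in the appendices.

\section{Linear representations of time warping}
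\label{sec:main}

\subsection{Time warping and its CLR representation}

We write $\gamma\eta$ for $\gamma\circ\eta$. The right-invariant metric
\[
d(\gamma,\eta)=\|\log\dot\gamma-\log\dot\eta\|_\infty,\qquad |\gamma|=d(\gamma,\id),
\]
induces the $C^1$ topology, in which $G$ is a Polish group. The CLR transformation and its inverse are
\[
\psi_B(\gamma)=\log\dot\gamma-\int_0^1\log\dot\gamma(s)\,ds,\qquad
\psi_B^{-1}(h)(t)=\frac{\int_0^te^{h(s)}ds}{\int_0^1e^{h(s)}ds}.
\]
Thus $\psi_B$ maps $G$ onto the Banach space of continuous functions with integral zero, on which the $\mathbb L^2$ inner product is continuous. \citet{ma2024b} work in the larger group $\Gamma_1$ of warpings with bounded log-derivative. Its subgroup $G$ carries every CLR prior with continuous sample paths. We keep only the following features of $\psi_B$.

\begin{definition}
An \emph{exact linear representation} is a Borel bijection $\Psi$ from $G$ onto a separable real Banach space $V$, normalized by $\Psi(\id)=0$. The \emph{$\Psi$-mean} of $\gamma_1,\dots,\gamma_n$, with weights $w_i\ge0$ summing to one, is
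\[
\bar\gamma=\Psi^{-1}\Big(\sum_{i=1}^nw_i\Psi(\gamma_i)\Big).
\]
We say that $\Psi$ has the \emph{mean property} if the $\Psi$-mean of $\gamma_1a,\dots,\gamma_na$ is always $\bar\gamma a$, for every $a\in G$. We call $\Psi$ \emph{reversible} if its mean commutes with the time reversal $\check\gamma(t)=1-\gamma(1-t)$.
\end{definition}

The CLR transformation is reversible, and it has the mean property by Lemma 1 of \citet{ma2024b}.

\subsection{The mean property and template estimation}

Consider observations $f_i=c_i(g\circ\gamma_i)+e_i$ with $c_i>0$, $\mathbb Ec_i=1$ and $\mathbb Ee_i=0$. The template $g$ is absolutely continuous and is not constant on any interval. The warpings are centered by $\mathbb E\Psi(\gamma_i^{-1})=0$.

The Estimation Algorithm of \citet{ma2024b} makes sense with $\Psi$ in place of $\psi_B$. It aligns every curve to one observed curve, whose warping we call $\gamma_0$, and so obtains $\gamma_i^{-1}\gamma_0$. It computes the $\Psi$-mean $\hat\gamma_0$ of these warpings, recenters, and averages. The output is $\bar c\,(g\circ\gamma_0\hat\gamma_0^{-1})+\bar e$.

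The algorithm is Fisher consistent if it returns $g$ when sample averages are replaced by expectations. The variation of $g$ on $[0,t]$ is strictly increasing in $t$, so $g\circ\eta=g$ forces $\eta=\id$. Fisher consistency therefore means that
\begin{equation}
\mathbb E\Psi(\gamma_i^{-1}\gamma_0)=\Psi(\gamma_0)\quad\text{for each fixed $\gamma_0$ in the support of the warping law.}
\label{eq:fisher}
\end{equation}

\begin{lemma}
\label{lem:cons}
An exact linear representation has the mean property if and only if Eqn.~\eqref{eq:fisher} holds for every finitely supported law with $\mathbb E\Psi(\gamma_i^{-1})=0$.
\end{lemma}

The proof is in Appendix \ref{app:cons}.

\subsection{Mathematical theory on uniqueness}

A \emph{clock} is a function $F\in C^1(0,1)$ with $F'>0$. It may be unbounded. For a clock $F$, put
\[
\Lambda_F(\gamma)=\log(F\circ\gamma)'-\log F'\ \in\ C(0,1)/\R .
\]
Here $C(0,1)/\R$ is the space of continuous functions modulo constants, with locally uniform convergence. For $F(t)=t$, this is the CLR transformation. Our main result is proved in Appendix \ref{app:main}.

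\begin{theorem}
\label{thm:main}
Let $\Psi:G\to V$ be an exact linear representation with the mean property. Then $\Psi$ is a homeomorphism, and there are a clock $F$ and a continuous linear map $L:V\to C(0,1)/\R$ such that
\[
L\Psi(\gamma)=\Lambda_F(\gamma)\qquad\text{for all }\gamma\in G.
\]
The clock is unique up to $F\mapsto cF+b$ with $c>0$. Exactly one of the following holds.
\begin{enumerate}[(a)]
\item $F$ is bounded and $L$ is injective. With $F$ scaled to have range $(0,1)$, the $\Psi$-mean is given by
\begin{equation}
F(\bar\gamma(t))=\frac{\int_0^t\prod_i\big((F\circ\gamma_i)'(s)\big)^{w_i}ds}{\int_0^1\prod_i\big((F\circ\gamma_i)'(s)\big)^{w_i}ds}.
\label{eq:mean}
\end{equation}
\item The range of $F$ is a half-line and $\dim\ker L\le1$.
\end{enumerate}
If $\Psi$ is reversible, then (a) holds.
\end{theorem}

The right side of Eqn.~\eqref{eq:mean} is the CLR mean of the functions $F\circ\gamma_i$, and by the chain rule it commutes with right composition. Together with Lemma \ref{lem:cons}, this gives a statistical characterization.

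\begin{corollary}
For a reversible exact linear representation $\Psi$, the following are equivalent:
\begin{enumerate}[1.]
\item The Estimation Algorithm is Fisher consistent for all finitely supported centered warping laws.
\item $\Psi$ has the mean property.
\item The $\Psi$-mean is the CLR mean \eqref{eq:mean} in some bounded clock.
\end{enumerate}
\end{corollary}

The next result, proved in Appendix \ref{app:iso}, assumes neither the mean property nor reversibility.

\begin{theorem}
\label{thm:iso}
Let $\Psi:G\to V$ be an exact linear representation. There is no continuous inner product on $V$ whose norm $\|\cdot\|_*$ satisfies
\[
\|\Psi(\gamma_1a)-\Psi(\gamma_2a)\|_*=\|\Psi(\gamma_1)-\Psi(\gamma_2)\|_*\qquad\text{for all }\gamma_1,\gamma_2,a\in G.
\]
\end{theorem}

\noindent\textbf{Remark 1:} Under the hypotheses of Theorem \ref{thm:main}, a Gaussian prior on $V$ makes $\Lambda_F(\gamma)$ a Gaussian process. In case (a) this process determines $\gamma$. The only modeling choices left are then the clock, the mean function and the covariance function.

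\medskip
\noindent\textbf{Remark 2:} A warping is the distribution function of a positive continuous density, and right composition is a change of variable. Theorem \ref{thm:main} is therefore also a uniqueness theorem for the linear structure of Bayes spaces on an interval.

\section{Recovering the clock}
\label{sec:clock}

Throughout this section, $\Psi$ is an exact linear representation with the mean property. We first show that elements of $V$ can be restricted to time windows. We then find an element that, inside a window, is unchanged by shifts and rescalings of time. Relative to this element, the representation is linear in $\log\dot\gamma$.

\subsection{The action of warping}

Let $E=V\oplus\R$ and identify $V$ with $V\times\{0\}$. We call the elements of $V\times\{1\}$ \emph{points}. By the mean property, the rule $(\Psi(\gamma),1)\,a=(\Psi(\gamma a),1)$ extends to a linear operator on $E$, which we write on the right. These operators preserve the last coordinate, and
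\begin{equation}
(va)b=v(ab),\qquad \Psi(\gamma a)=\Psi(\gamma)a+\Psi(a).
\label{eq:cocycle}
\end{equation}
The action on points is free and transitive. Put $D_a=a-1$, so that $vD_a=va-v$.

\begin{lemma}
\label{lem:cont}
The action is jointly continuous, and the operator norms $\|a\|$ are bounded on $d$-bounded sets. For every point $\omega$, the map $\gamma\mapsto\omega\gamma$ is a homeomorphism onto the set of points. For $d$-bounded sequences,
\begin{equation}
d(\gamma_n,\eta_n)\to0\iff \omega\gamma_n-\omega\eta_n\to0 .
\label{eq:unif}
\end{equation}
\end{lemma}

The proof is in Appendix \ref{app:cont}.

\subsection{Restriction to time windows}

The letters $I,J,K,M$ denote nonempty open intervals in $(0,1)$, and $I\Subset M$ means $\bar I\subset M$. For open $U\subset(0,1)$, let $G_U$ be the group of warpings equal to the identity outside a compact subset of $U$. Put $G_c=G_{(0,1)}$. The first key step, proved in Appendix \ref{app:local}, says that warpings of separate windows do not interact.

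\begin{proposition}
\label{prop:local}
If $a,b\in G_c$ have disjoint supports, then $D_aD_b=0$.
\end{proposition}

Let $N_U\subset E$ be the closed subspace fixed by $G_U$. We write ``$v\equiv w$ on $U$'' if $v-w\in N_U$. For the CLR transformation, this says that two functions differ by a locally constant function on $U$. The following rules are also proved in Appendix \ref{app:local}.

\begin{lemma}
\label{lem:rules}
Let $v\in E$ and $\gamma,\eta\in G$.
\begin{enumerate}[(a)]
\item If $v\equiv0$ on each of a family of open sets, then $v\equiv0$ on their union.
\item $v\gamma\equiv0$ on $U$ if and only if $v\equiv0$ on $\gamma(U)$.
\item If $\gamma=\eta$ on $U$, and $\dot\gamma=\dot\eta$ at $0$ and at $1$, then $v\gamma\equiv v\eta$ on $U$.
\item If $va\equiv v$ on $I$ for all $a\in G_I$, then $v\equiv0$ on $I$.
\item If $v\equiv0$ on some interval, then $v\in V$.
\end{enumerate}
\end{lemma}

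For $I\Subset(0,1)$, an \emph{embedding} is a $C^1$ map $\theta:\bar I\to(0,1)$ with positive derivative. Extend it to an element of $G_c$, and let $\theta^*v$ be the image of $v$ under this extension. By (c), $\theta^*v$ is well defined modulo $N_I$. By (b), it depends only on $v$ modulo $N_{\theta(I)}$. We have $(\theta\sigma)^*v\equiv\sigma^*\theta^*v$ wherever $\theta\sigma$ is defined.

\subsection{Flat points}

Fix $M\Subset(0,1)$. We call $v\in E$ \emph{flat} on $M$ if $\ell^*v\equiv v$ on $I$ for every $I\Subset M$ and every affine embedding $\ell:\bar I\to M$. We call $v$ \emph{stationary} on $M$ if this holds whenever $\ell$ is a translation. By (a) and (b), a stationary element that is $\equiv0$ on one subinterval is $\equiv0$ on $M$.

Rule (c) leaves open that the slopes at $0$ and $1$ influence every window. To keep track of this, let $J\Subset M$ and $\gamma(\bar J)\subset M$. Choose $e\in G$ equal to the identity on $M$, with the same endpoint slopes as $\gamma$. Applying (c) to $e^{-1}\gamma$ gives
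\begin{equation}
v\gamma\equiv\theta^*(ve)\ \text{ on }J,\qquad\theta=\gamma|_{\bar J}.
\label{eq:ends}
\end{equation}
An embedding of $\bar I\subset M$ into $M$ extends to an element of $G_M$, and $G_M$ commutes with $e$. Hence $ve$ is flat, or stationary, whenever $v$ is.

The logarithm enters through the next lemma, proved in Appendix \ref{app:W}.

\begin{lemma}
\label{lem:W}
Let $z\in E$ be flat on $M$, and let $J\Subset M$. There is a continuous linear map $W_z:C(\bar J)/\R\to V/N_J$ with the following properties for every $I\subset J$.
\begin{enumerate}[(a)]
\item If $\theta:\bar I\to M$ is an embedding and $\log\dot\theta-h$ is constant on $I$, then $W_z(h)\equiv\theta^*z-z$ on $I$. In particular, $W_z(h)\equiv0$ on $I$ if $h$ is constant there.
\item If $\sigma:\bar I\to\bar J$ is an embedding and $k=h\circ\sigma$ on $I$, then $\sigma^*W_z(h)\equiv W_z(k)$ on $I$.
\item If $W_z(h)\equiv0$ on $I$ for some $h$ that is not constant on $I$, then $z\equiv0$ on $M$.
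\end{enumerate}
\end{lemma}

By Lemma \ref{lem:rules}(e), the conclusion of (c) is impossible when $z$ is a point. The second key step, proved in Appendix \ref{app:flat}, supplies such a point.

\begin{proposition}
\label{prop:flat}
There is a point that is flat on $M$, and it is unique modulo $N_M$.
\end{proposition}

\section{Effects of the assumptions}
\label{sec:effects}

\subsection{Effect of the clock and of time reversal}

\textbf{Example 1:} For any $F\in G$, the map $\gamma\mapsto\psi_B(F\circ\gamma)-\psi_B(F)$ is an exact linear representation with the mean property. It is reversible if $\check F=F$. The clock therefore cannot be removed from Theorem \ref{thm:main}.

\medskip
\noindent\textbf{Example 2:} Let $F(t)=t/(1-t)$, and take the log-derivative without centering:
\[
\Psi(\gamma)=\log\dot\gamma+2\log\frac{1-t}{1-\gamma}\ \in\ C[0,1].
\]
The chain rule gives the mean property. Given $h\in C[0,1]$, put $H(t)=\int_0^te^{h(s)}(1-s)^{-2}ds$. The only solution of $\Psi(\gamma)=h$ is $\gamma=H/(1+H)$. It belongs to $G$, because $\dot\gamma(t)\to e^{-h(1)}$ as $t\to1$. So case (b) occurs, and here $\ker L$ consists of the constants. This construction is a relative of the log-hazard transformation of \citet{petersen2016}.

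\subsection{Effect of exactness}

\textbf{Example 3:} The pointwise mean commutes with right composition and with time reversal. It comes from $\gamma\mapsto\gamma-\id$, whose image is open and convex but is not a linear space. It is not of the form \eqref{eq:mean}. Indeed, the pointwise mean of $\id\pm u$ is $\id$. If $u$ is supported in a fixed interval $I\Subset(0,1)$, with $\|u'\|_\infty=1/2$ and $\|u\|_\infty$ small, the average of $\Lambda_F(\id\pm u)$ is close to the nonconstant function $\frac12\log(1-u'^2)$.

\subsection{Effect of the smoothness of the warpings}

For smoother warpings there is an exact representation of a different kind. Let $S\gamma=\gamma'''/\gamma'-\frac32(\gamma''/\gamma')^2$ be the Schwarzian derivative. Let $V_S=\{b/t+w_0\mid b\in\R,\ w_0\in C[0,1]\}$, with norm $|b|+\|w_0\|_\infty$.

\begin{proposition}
\label{prop:schw}
The map $\Psi_S(\gamma)=S\gamma+(\dot\gamma/\gamma)^2-t^{-2}$ is a $C^3$-continuous bijection from $G\cap C^3[0,1]$ onto $V_S$, and it has the mean property on this group. There is no clock $F$ for which $\Lambda_F$ is a linear function of $\Psi_S$.
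\end{proposition}

The proof, in Appendix \ref{app:schw}, uses the classical link between the Schwarzian derivative and second-order linear equations \citep{ovsienko2005}.

\subsection{Comparison with previous results}

\noindent\textbf{With information geometry:}
\begin{enumerate}
\item \citet{cencov1982} characterized the Fisher metric and the invariant connections on finite sample spaces, and \citet{ay2015} extended the theory to general sample spaces. They require invariance under all sufficient statistics. We require invariance only under warping.
\item \citet{bauer2016} characterized the Fisher-Rao metric among smooth diffeomorphism-invariant metrics on closed manifolds of dimension at least two. They point out that many other invariant metrics exist in dimension one. Theorem \ref{thm:main} concerns dimension one, linear structures instead of metrics, and maps that are only measurable.
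\item \citet{bauer2014} found flat, isometric square-root coordinates for certain groups of diffeomorphisms of the line. Their image is a proper open subset of a linear space. Theorem \ref{thm:iso} shows that, for $G$, isometric coordinates cannot fill a separable Banach space.
\end{enumerate}

\noindent\textbf{With the theory of diffeomorphism groups:}
\begin{enumerate}
\item The log-derivative is a standard source of affine actions on Banach spaces; see, for example, \citet{navas2025}. To our knowledge, the converse statement in Theorem \ref{thm:main} is new.
\item The infinitesimal version of an invariant linear structure is a left-symmetric algebra. \citet{kong2011} classified the graded ones on the Witt and Virasoro algebras. We assume no grading and no differentiability.
\item The proof of Proposition \ref{prop:local} adapts the familiar device of displacing supports inside a commutator \citep{burago2008}, and combines it with a spectral estimate.
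\end{enumerate}

\section{Discussion}
\label{sec:disc}

For $C^1$ warpings, three requirements single out the CLR mean up to a clock: an exact linear representation, Fisher consistent centering, and symmetry in time. The loss of isometry observed by \citet{ma2024b} is shared by every exact linear representation of this group.

Several questions remain. Firstly, we have not determined which singular behaviors of $F$ at $0$ and $1$ can occur, nor all possible forms of the extra coordinate in case (b). Secondly, our proof uses the Polish topology of $G$ and does not cover the nonseparable group $\Gamma_1$. Thirdly, Proposition \ref{prop:schw} calls for a separate classification for smoother warpings. Finally, we do not know whether exact linear representations with the mean property exist for deformations of images.

\appendix

\section{Proof of Lemma \ref{lem:cons}}
\label{app:cons}

The mean property gives Eqn.~\eqref{eq:fisher} at once. For the converse, fix $\gamma_0\in G$ and put
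\[
T(v)=\Psi(\Psi^{-1}(v)\gamma_0)-\Psi(\gamma_0),\qquad v_0=\Psi(\gamma_0^{-1}).
\]
By hypothesis, $\int T\,d\nu=0$ for every finitely supported law $\nu$ on $V$ that has mean zero and charges $v_0$. Let $\nu_0$ be uniform on $\{v_0,-v_0\}$. Applying the hypothesis to $\nu_0$ and to $(\nu+\nu_0)/2$ removes the requirement that $\nu$ charge $v_0$.

Laws on one or two points now give $T(0)=0$ and $T(-\lambda v)=-\lambda T(v)$ for $\lambda>0$, so $T$ is homogeneous. Equal weights on $u$, $v$ and $-u-v$ show that $T$ is additive. Thus $T$ is linear, which is the mean property. \hfill$\square$

\section{Proof of Lemma \ref{lem:cont}}
\label{app:cont}

We use three standard facts \citep{kechris1995}. A Borel bijection between Polish spaces has a Borel inverse. A Borel homomorphism between Polish groups is continuous. If $B$ is a nonmeager Borel subset of a Polish group, then $BB^{-1}$ is a neighborhood of the identity.

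By the first two facts, each $a$ acts as a bounded operator. Each orbit map $a\mapsto va$ is Borel, since the points span $E$. By separability, $a\mapsto\|a\|$ is Borel. So $B=\{a:\|a\|,\|a^{-1}\|\le m\}$ is nonmeager for some $m$, and $\|a\|\le m^2$ near the identity. The path $\gamma_s=\psi_B^{-1}(s\psi_B(\gamma))$ satisfies $d(\gamma_s,\gamma_t)\le2|s-t||\gamma|$. Hence $\gamma$ is a product of $n$ elements of size at most $2|\gamma|/n$, and $\|a\|$ is bounded on bounded sets.

Given $v$ and $\varepsilon>0$, cover $E$ by countably many balls of radius $\varepsilon$. There is a nonmeager Borel set $B_1\subset B$ that the orbit map of $v$ sends into one ball. Then $\|vab^{-1}-v\|\le2m\varepsilon$ for $a,b\in B_1$. So the orbit maps are continuous, and local boundedness gives joint continuity.

A continuous transitive action of a Polish group on a Polish space has open orbit maps \citep{effros1965}. Thus $\gamma\mapsto\omega\gamma$ is a homeomorphism. Eqn.~\eqref{eq:unif} follows from $\omega\gamma-\omega\eta=(\omega\gamma\eta^{-1}-\omega)\eta$ and $d(\gamma,\eta)=|\gamma\eta^{-1}|$. \hfill$\square$

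\section{Proofs of Proposition \ref{prop:local} and Lemma \ref{lem:rules}}
\label{app:local}

We use two classical facts \citep{thurston1974,banyaga1997}.
\begin{enumerate}[(F1)]
\item If $U=\bigcup U_i$ with $U_i$ open, then the groups $G_{U_i}$ generate $G_U$.
\item The smooth elements of $G_I$ form a perfect group. Since they are dense, commutators generate a dense subgroup of $G_I$.
\end{enumerate}

Fix distinct $x,y\in(0,1)$, and intervals $J\ni x$ and $K\ni y$ with disjoint closures in $(0,1)$. Let $\alpha_s$ and $\beta_s$ be the flows of smooth nonnegative vector fields that are positive exactly on $J$ and on $K$, respectively. We work in the complexification $E_{\mathbb C}$.

\medskip\noindent\textbf{Step 1: the two flows cannot imitate each other.} We claim that there is $\delta\in(0,1)$ such that
\begin{equation}
\|v\|\le2,\quad |s|,|t|\le\delta,\quad\|v\alpha_s-v\beta_t\|\le\delta\quad\Longrightarrow\quad\|v\alpha_s-v\|\le1 .
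\label{eq:imit}
\end{equation}
It suffices to take a bounded sequence $v_n$ and times $s_n,t_n\to0$ with $v_n\alpha_{s_n}-v_n\beta_{t_n}\to0$, and to prove that $v_n\alpha_{s_n}-v_n\to0$. Real and imaginary parts can be treated separately. Fix a point $\omega$. Neither limit is affected if we add bounded multiples of $\omega$ to $v_n$, or multiply $v_n$ by a fixed nonzero constant. By Lemma \ref{lem:cont}, we may thus assume that $v_n=\omega\gamma_n$ with $|\gamma_n|\le1$.

We have $\gamma\beta_t=\gamma$ on $\bar J$ and $\gamma\alpha_s=\gamma$ off $J$. Therefore
\[
d(\gamma\alpha_s,\gamma)\le d(\gamma\alpha_s,\gamma\beta_t).
\]
Applying Eqn.~\eqref{eq:unif} twice proves the claim.

\medskip\noindent\textbf{Step 2: a spectral estimate.} Put $T_n=D_{\alpha_{1/n}}D_{\beta_{1/n}}$. We show that the spectral radius $r(T_n)$ tends to zero.

Let $\mathcal E$ be the Banach space of bounded sequences in $E_{\mathbb C}$ modulo null sequences, with norm $\limsup_n\|v_n\|$. For $q\in\mathbb Q$, let $A_q$ and $B_q$ act on the $n$-th term by $\alpha_{q/n}$ and $\beta_{q/n}$. By Lemma \ref{lem:cont}, these are commuting, uniformly bounded representations of $\mathbb Q$. Let $\mathcal T=(A_1-1)(B_1-1)$.

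Suppose that $r(\mathcal T)>0$. Then $\mathcal T$ has a nonzero approximate eigenvalue. An approximate eigenvalue of one member of a commuting family extends to a system of scalars, one for each member, for which every finite subfamily has common approximate eigenvectors \citep{slodkowski1974}. Call the scalars $\chi_1(q)$ for $A_q$ and $\chi_2(q)$ for $B_q$. They are bounded characters of $\mathbb Q$, and $(\chi_1(1)-1)(\chi_2(1)-1)\ne0$.

The image of a nontrivial character of $\mathbb Q$ is divisible, hence infinite and dense in the circle. So there are $p,q\in\mathbb Q$ and a unit vector $v\in\mathcal E$ with $\|vA_p+v\|<\delta/2$ and $\|vB_q+v\|<\delta/2$. Eqn.~\eqref{eq:imit} gives $\|vA_p-v\|\le1$, whereas the first inequality gives $\|vA_p-v\|>3/2$. Hence $r(\mathcal T)=0$. Since $\|\mathcal T^k\|=\limsup_n\|T_n^k\|$ for every $k$, it follows that $r(T_n)\to0$.

We can therefore fix $\alpha=\alpha_{1/n_0}$, $\beta=\beta_{1/n_0}$, $T=D_\alpha D_\beta$ and constants $C,\rho$ such that
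\[
\|T^m\|\le C\rho^m\quad(m\ge0),\qquad 4\rho\,\|\alpha^{-1}\|\,\|\beta^{-1}\|<1 .
\]

\noindent\textbf{Step 3: displacement.} Choose $x\in I_1\Subset J$ and $y\in I_2\Subset K$ with $\alpha(I_1)\cap I_1=\beta(I_2)\cap I_2=\emptyset$. By monotonicity, all positive powers of $\alpha$ and $\beta$ also displace these intervals. Take $a,a_1\in G_{I_1}$ and $b,b_1\in G_{I_2}$. Define the operator
\[
X_n=\sum_{j=0}^n(-1)^j\binom nj\alpha^ja\alpha^{-j}=\sum_{j=0}^n(-1)^j\binom njD_\alpha^j\,a\,D_\alpha^{n-j}\alpha^{-n}.
\]
The two sums agree because each equals $(-1)^n\operatorname{ad}_\alpha^n(a)\,\alpha^{-n}$, and $\operatorname{ad}_\alpha=\operatorname{ad}_{D_\alpha}$. Here $\operatorname{ad}_XY=[X,Y]=XY-YX$. Define $Y_n$ in the same way from $\beta$ and $b$.

For $j\ge1$, the warping $\alpha^ja\alpha^{-j}$ commutes with $a_1$. Thus $[X_n,a_1]=[a,a_1]$, and likewise $[Y_n,b_1]=[b,b_1]$. Every operator built from $\alpha,a,a_1$ commutes with every operator built from $\beta,b,b_1$. So for $j\le k$,
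\[
D_\alpha^jaD_\alpha^{n-j}\cdot D_\beta^kbD_\beta^{n-k}=T^j\,a\,T^{k-j}\,b\,T^{n-k},
\]
and there is a symmetric formula for $j>k$. Summing over $j$ and $k$ gives
\[
\|X_nY_n\|\le C^3\|a\|\|b\|\big(4\rho\|\alpha^{-1}\|\|\beta^{-1}\|\big)^n\longrightarrow0 .
\]
On the other hand, for every $n$,
\[
[a,a_1][b,b_1]=X_nY_na_1b_1-b_1X_nY_na_1-a_1X_nY_nb_1+a_1b_1X_nY_n .
\]
Hence $[a,a_1][b,b_1]=0$.

\medskip\noindent\textbf{Step 4: conclusion.} For the group commutator $g=aa_1a^{-1}a_1^{-1}$ we have $D_g=[a,a_1]a^{-1}a_1^{-1}$. So $D_gD_h=0$ for all commutators $g$ in $G_{I_1}$ and $h$ in $G_{I_2}$. The identity $D_{g_1g_2}=D_{g_1}g_2+D_{g_2}$ shows that this relation passes to products in each variable. It passes to limits by Lemma \ref{lem:cont}. By (F2), it holds on $G_{I_1}\times G_{I_2}$.

Now let $a,b\in G_c$ have disjoint supports, and take disjoint compact neighborhoods of the supports. Their product is covered by finitely many rectangles $I_1\times I_2$ as above. By (F1), we can write $a$ and $b$ as products of warpings supported in these neighborhoods, with supports so short that each pair of factors fits in one rectangle. Passing to products once more proves Proposition \ref{prop:local}. \hfill$\square$

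\medskip\noindent\textbf{Proof of Lemma \ref{lem:rules}.} Part (a) is (F1). Part (b) follows from $\gamma G_U\gamma^{-1}=G_{\gamma(U)}$.

For (c), the warping $b=\eta^{-1}\gamma$ is the identity on $U$ and has slope one at both endpoints. Cutting off $b-\id$ near the endpoints shows that $b$ is a limit of elements of $G_c$ equal to the identity on $U$. Hence $D_bD_a=0$ for $a\in G_U$. Now use $v\gamma-v\eta=v\eta D_b$.

In (d), the hypothesis makes $a\mapsto va-v$ a continuous homomorphism from $G_I$ to an abelian group. It vanishes by (F2). Part (e) holds because the action on points is free. \hfill$\square$

\section{Proof of Lemma \ref{lem:W}}
\label{app:W}

Given $h$, choose an embedding $\theta:\bar J\to M$ with $\log\dot\theta-h$ constant, and set $W_z(h)=\theta^*z-z$. Two embeddings whose log-derivatives differ by a constant on $I$ differ there by an affine map on the left. Flatness therefore shows that $W_z$ is well defined and satisfies (a). If $h_n\to h$, the embeddings and their extensions can be chosen to converge, so $W_z$ is continuous.

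Suppose that every point of $J$ has a neighborhood on which $h_1$ or $h_2$ is constant. By (a), we have $W_z(h_1+h_2)\equiv W_z(h_1)+W_z(h_2)$ on each such neighborhood, and hence on $J$. These pairs are dense. Indeed, given a fine partition, make $h_1$ constant near each closed odd cell and $h_2$ constant near each closed even cell. Thus $W_z$ is additive, and by continuity it is linear.

For (b), take $\theta$ as above and note that, on $I$,
\[
\sigma^*W_z(h)\equiv\big((\theta\sigma)^*z-z\big)-(\sigma^*z-z).
\]
The difference $\log(\theta\sigma)'-\log\dot\sigma$ equals $h\circ\sigma$ up to a constant. So (b) follows from (a) and linearity.

For (c), let $\mathcal K=\{g\in C(\bar J):W_z(g)\equiv0\text{ on }I\}$. This closed subspace is invariant under $g\mapsto g\circ a$ for $a\in G_I$, by (b). For a suitable $a$, the function $g=h\circ a-h\in\mathcal K$ is nonzero, with compact support in $I$. Choose $t_0$ with $g(t_0)\ne0$. For any $[x,y]\subset I$, there are $a_n\in G_I$ such that $g\circ a_n\to g(t_0)1_{[x,y]}$ pointwise and boundedly. A finite signed measure annihilating $\mathcal K$ therefore vanishes on $I$. By the Hahn--Banach theorem, $\mathcal K$ contains every continuous function with compact support in $I$.

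In particular $\log\dot a\in\mathcal K$, that is, $za\equiv z$ on $I$, for all $a\in G_I$. Lemma \ref{lem:rules}(d) gives $z\equiv0$ on $I$, and stationarity gives $z\equiv0$ on $M$. \hfill$\square$

\section{Proof of Proposition \ref{prop:flat}}
\label{app:flat}

\textbf{Step 1: a stationary point.} Take $M\Subset M_1\Subset M_2\Subset(0,1)$. Let $\alpha_s$ be the flow of a smooth nonnegative field that equals $1$ on $M$ and is positive exactly on $M_2$. Put $\alpha=\alpha_1$, and let $p$ be any point.

By (F1), $\alpha$ is a product of warpings supported either in $M_1$ or in $(0,1)\setminus\bar M$. Telescoping and Proposition \ref{prop:local} give $p\alpha-p=v+w$, where $v,w\in V$, $v\equiv0$ off $\bar M_1$, and $w\equiv0$ on $M$. For large $n$, the interval $\alpha^n(M)$ misses $\bar M_1$, so $v\alpha^n\equiv0$ on $M$. The point $p_1=p+\sum_{k=0}^{n-1}v\alpha^k$ then satisfies
\[
p_1\alpha-p_1=w+v\alpha^n\equiv0\quad\text{on }M .
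\]
The average $\omega=\int_0^1p_1\alpha_s\,ds$ is again a point, and $\omega\alpha_t-\omega=\int_0^t(p_1\alpha-p_1)\alpha_s\,ds$. This is $\equiv0$ on $I$ whenever $I$ and $I+t$ lie in $M$. So $\omega$ is stationary on $M$.

\medskip\noindent\textbf{Step 2: rescaling is compact.} For $0<r\le1$, let $\ell_r$ be the contraction of $\bar M$ with ratio $r$ about its midpoint. The operators $Q_r=\ell_r^*$ form a strongly continuous semigroup on $E/N_M$, with $Q_rQ_s=Q_{rs}$. They preserve stationarity. A stationary element fixed by all $Q_r$ is flat, because every affine embedding, or else its inverse, is some $\ell_r$ followed by a translation.

Let $Y\subset V/N_M$ be the closed span of the classes $Q_r\omega-\omega$. It is invariant under the semigroup, and its elements are stationary. We claim that $Q_{1/2}$ is compact on $Y$.

Take $J_0=\ell_{1/2}(M)\Subset J_1\Subset J_2\Subset J_3\Subset M$, and a bounded sequence of stationary $v_n\in V$. After multiplying the sequence by a small constant, we have $\omega+v_n=\omega\gamma_n$ with
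\[
|\gamma_n|\le1,\qquad\gamma_n(\bar J_0)\subset J_1,\qquad\gamma_n(J_3)\supset J_2 .
\]
Choose $s_0>0$ with $J_3+s_0\Subset M$. For $0\le s\le s_0$, stationarity gives $\omega\gamma_n\alpha_s\equiv\omega\gamma_n$ on $J_3$. The warpings $\sigma=\gamma_n\alpha_s\gamma_n^{-1}$ thus form a bounded family with $\omega\sigma\equiv\omega$ on $J_2$.

Let $\beta_u\in G_{J_2}$ be the flow of a smooth field equal to $1$ near $\bar J_1$. Then $\omega\sigma\beta_u-\omega\sigma=\omega\beta_u-\omega$. By Eqn.~\eqref{eq:unif}, $d(\sigma\beta_u,\sigma)\to0$ as $u\to0$, uniformly in $n$ and $s$. So the functions $\log\dot\sigma$ are equicontinuous on $J_1$.

Put $h_n=\log\dot\gamma_n$. On $\bar J_0$ we have $h_n(t+s)-h_n(t)=\log\dot\sigma(\gamma_n(t))$, and these functions of $t$ are equicontinuous. Write
\[
h_n(t)=\frac1{s_0}\int_0^{s_0}h_n(t+s)\,ds-\frac1{s_0}\int_0^{s_0}\big(h_n(t+s)-h_n(t)\big)ds .
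\]
The first term is uniformly Lipschitz, so the $h_n$ are equicontinuous on $\bar J_0$. Along a subsequence, $\gamma_n$ converges in $C^1(\bar J_0)$ and its two endpoint slopes converge. We can then choose a sequence $\eta_n$, convergent in $G$, with the same restrictions to $J_0$ and the same endpoint slopes. By Lemma \ref{lem:rules}(c), $Q_{1/2}v_n=Q_{1/2}(\omega\eta_n-\omega)$, which converges. This proves the claim.

\medskip\noindent\textbf{Step 3: $Y$ has no nonzero flat element.} Let $z$ be flat with class in $Y$, and fix $J\Subset M$. Call an embedding $\sigma:\bar I\to M$, with $I\Subset M$, a \emph{symmetry} if $\sigma^*\omega\equiv\omega$ on $I$. Symmetries can be restricted, inverted and composed, and they include the translations. Hence
\[
\Sigma=\{\log\dot\sigma(x):\sigma\text{ is a symmetry on }I,\ x\in I\}
\]
is a subgroup of $\R$. It is either discrete or dense.

\emph{Case 1: $\Sigma$ is discrete.} Let $g$ be a Cantor function on $\bar J$. It is nonconstant, and it is locally constant on a dense open set $U$. If $g$ is scaled to be small, Lemma \ref{lem:cont} gives $\omega+W_z(g)\equiv\omega\gamma$ on $J$ for some $\gamma$ with $\gamma(\bar J)\subset M$. By Eqn.~\eqref{eq:ends},
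\[
\omega+W_z(g)\equiv\theta^*\omega_1\quad\text{on }J,
\]
where $\omega_1$ is a stationary point and $\theta:\bar J\to M$ is an embedding. In particular, $\theta^*\omega_1\equiv\omega$ on $U$.

For $x,y\in U$, let $\tau$ be the translation taking $\theta(x)$ to $\theta(y)$, and define $\sigma=\theta^{-1}\tau\theta$ near $x$. There,
\[
\sigma^*\omega\equiv\sigma^*\theta^*\omega_1\equiv\theta^*\tau^*\omega_1\equiv\theta^*\omega_1\equiv\omega .
\]
Hence $\log\dot\theta(x)-\log\dot\theta(y)\in\Sigma$. Since $U$ is dense and $\Sigma$ is discrete, $\theta$ is affine. So $W_z(g)\equiv\theta^*\omega_1-\omega$ is stationary on $J$. It is $\equiv0$ on $U$, and therefore on $J$. Lemma \ref{lem:W}(c) gives $z\equiv0$ on $M$.

\emph{Case 2: $\Sigma$ is dense.} Let $U_\varepsilon=J\cap\bigcup_{k\in\mathbb Z}(k\varepsilon,k\varepsilon+\varepsilon/2)$. We first show that
\begin{equation}
\operatorname{dist}(z,N_{U_\varepsilon})\to0\qquad(\varepsilon\to0).
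\label{eq:fat}
\end{equation}
The vectors with this property form a closed subspace containing $N_M$. So it is enough to treat $\omega\ell_r-\omega$, where $\ell_r$ is extended to an element of $G_c$.

Given $\delta>0$, choose a symmetry $\sigma$ and a time $x$ with $|\dot\sigma(x)-r|<\delta$. On each interval $[k\varepsilon,k\varepsilon+\varepsilon/2]$ that meets $J$, define
\[
\theta(t)=\ell_r(k\varepsilon)+\sigma(x+t-k\varepsilon)-\sigma(x).
\]
For small $\varepsilon$, each piece is a symmetry, and it satisfies $|\dot\theta-r|\le2\delta$ and $|\theta-\ell_r|\le\delta\varepsilon$. Extend $\theta-\ell_r$ by cubic interpolation across the gaps, and bring it to zero across the two outer gaps. For small $\delta$, this gives $\theta\in G_c$ within $C\delta$ of $\ell_r$ in the $C^1$ norm, where $C$ is an absolute constant. Now $\omega\theta-\omega\in N_{U_\varepsilon}$, and $\omega\theta$ is close to $\omega\ell_r$. This proves Eqn.~\eqref{eq:fat}.

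Choose a continuous $\phi\neq0$ with compact support in $(0,1/2)$ and $\int_0^1e^\phi=1$. By Jensen's inequality, $\kappa=\int_0^1\phi<0$. Fix a nondegenerate interval $[x,y]\subset J$ and put
\[
h_\varepsilon(t)=\sum_{k:\,k\varepsilon\in[x,y]}\phi(t/\varepsilon-k).
\]
For small $\varepsilon$ we have $h_\varepsilon=\log\dot a_\varepsilon$, where $a_\varepsilon\in G_{U_\varepsilon}$ and $|a_\varepsilon|=\|\phi\|_\infty$. By Eqn.~\eqref{eq:fat}, $W_z(h_\varepsilon)=za_\varepsilon-z\to0$.

For a small fixed $s_1>0$, the shifts $h_\varepsilon(\cdot+s)$ with $0\le s\le s_1$ are compositions of $h_\varepsilon$ with a bounded family in $G_J$. Lemma \ref{lem:W}(b) gives $W_z(h_\varepsilon(\cdot+s))\to0$ uniformly in $s$. But
\[
\int_0^{s_1}h_\varepsilon(t+s)\,ds\longrightarrow\kappa\cdot\operatorname{length}\big([t,t+s_1]\cap[x,y]\big)
\]
uniformly in $t$. So $W_z$ annihilates a nonconstant function, and again $z\equiv0$ on $M$.

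\medskip\noindent\textbf{Step 4: existence.} By the Riesz theory of compact operators, $Y=Y_1\oplus Y_2$, where $Y_1$ and $Y_2$ are the kernel and range of a power of $1-Q_{1/2}$. The space $Y_1$ is finite dimensional, and $1-Q_{1/2}$ is invertible on $Y_2$. Both spaces are invariant under all $Q_r$. So the commuting affine maps $y\mapsto Q_r(\omega+y)-\omega$ act separately on the two components.

On $Y_2$, the map with $r=1/2$ has a unique fixed point, which all the other maps must then fix. On $Y_1$, with $r=e^{-s}$, the maps are the flow of an equation $\dot y=By+b$. A vector in $\ker B$ is fixed by all $Q_r$, so it is flat, and it is zero by Step 3. Thus $B$ is invertible and the flow has an equilibrium. The two fixed components give a flat point $\omega+y$.

\medskip\noindent\textbf{Step 5: uniqueness.} From now on, $\omega$ denotes a flat point. Let $z\in V$ be flat. We must show that $z\equiv0$ on $M$. Take $I,K\Subset J\Subset M$ with $I\cap K=\emptyset$, and let $C_0(K)$ be the continuous functions on $\bar J$ that vanish off $K$. For small $g\in C_0(K)$, Lemma \ref{lem:cont} and Eqn.~\eqref{eq:ends} give a flat point $\omega_1$ and a function $h$ with
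\[
\omega+W_z(g)\equiv\omega_1+W_{\omega_1}(h)\quad\text{on }J .
\]
On $I$ this reads $W_{\omega_1}(h)\equiv\omega-\omega_1$, and the right side is flat. By Lemma \ref{lem:W}(b) and (c), $h\circ\ell-h$ is constant on $I$ for every affine embedding $\ell:\bar I\to I$. Letting the slope of $\ell$ tend to zero shows that $h$ is constant on $I$. So $\omega_1\equiv\omega$ on $I$, and hence on $M$.

Therefore $W_z(g)=W_\omega(Tg)$, where $Tg=h$ is normalized to vanish on $I$. The map $W_\omega$ is injective. So $T$ extends to a linear map $C_0(K)\to C(\bar J)$, which is bounded by the closed graph theorem. By Lemma \ref{lem:W}(b), $T(g\circ a)=(Tg)\circ a$ for $a\in G_K$.

For $x\in K$, the functional $g\mapsto(Tg)(x)$ is a finite signed measure on $K$, invariant under $G_{K\setminus\{x\}}$. Every compact interval in $K\setminus\{x\}$ has infinitely many disjoint images under this group, so the measure is concentrated at $x$. Thus $(Tg)(x)=\lambda_xg(x)$. By equivariance, $\lambda_x=\lambda$ does not depend on $x\in K$.

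It follows that $W_{z-\lambda\omega}(g)=W_\omega(Tg-\lambda g)\equiv0$ on $K$. Lemma \ref{lem:W}(c) gives $z-\lambda\omega\equiv0$ on $M$, and Lemma \ref{lem:rules}(e) forces $\lambda=0$. \hfill$\square$

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

The map $\Psi$ is a homeomorphism by Lemma \ref{lem:cont}.

\medskip\noindent\textbf{Step 1: construction of the clock.} Let $J\Subset M\Subset(0,1)$, and let $\omega$ be a flat point on $M$. In Eqn.~\eqref{eq:ends}, the point $\omega e$ is flat, so $\omega e\equiv\omega$ on $M$ by Proposition \ref{prop:flat}. The endpoint slopes thus have no influence:
\begin{equation}
\omega\gamma\equiv\omega+W_\omega(\log\dot\gamma)\ \text{ on }J\qquad\text{whenever }\gamma(\bar J)\subset M .
\label{eq:chart}
\end{equation}
These $\gamma$ form a neighborhood of the identity. So the range of $W_\omega$ contains a neighborhood of zero, and $W_\omega:C(\bar J)/\R\to V/N_J$ is an isomorphism.

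For a point $p$, put $\Phi(p)=W_\omega^{-1}(p-\omega)$ on $J$. By Lemma \ref{lem:W} and the uniqueness of flat points, these definitions are compatible as $J$ and $M$ increase. They give a continuous affine map $\Phi$ from the points to $C(0,1)/\R$.

Given $\gamma\in G$ and $I\Subset(0,1)$, take $J\supset\bar I\cup\gamma(\bar I)$. Choose $\theta\in G_c$ with $\theta(\bar J)\subset M$ and $\log\dot\theta=\Phi(p)$ on $J$, modulo constants. Then $p\equiv\omega\theta$ on $J$, so $p\gamma\equiv\omega\theta\gamma$ on $I$. Applying Eqn.~\eqref{eq:chart} on $I$ to $\theta\gamma$ gives
\begin{equation}
\Phi(p\gamma)=\Phi(p)\circ\gamma+\log\dot\gamma .
\label{eq:Phi}
\end{equation}
Let $p_0=(0,1)\in E$, define $F$ by $\log F'=\Phi(p_0)$, and let $L$ be the linear part of $\Phi$. Then $L\Psi=\Lambda_F$. The construction also gives, for $v\in V$:
\begin{enumerate}[(L1)]
\item $L(va)=(Lv)\circ a$ for $a\in G$.
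\item $v\equiv0$ on an interval if and only if $Lv$ is constant there.
\item For $J\Subset(0,1)$, the map $v\mapsto Lv|_{\bar J}$ is onto $C(\bar J)/\R$.
\end{enumerate}

\noindent\textbf{Step 2: uniqueness of the clock.} Suppose that $\Lambda_{F_1}=L_1\Psi$ with $L_1$ linear. The map $\Phi_1(p_0\gamma)=\log(F_1\circ\gamma)'$ is affine and satisfies Eqn.~\eqref{eq:Phi}. So $L_1$ satisfies (L1), and it sends $N_I$ to functions constant on $I$. If $\omega$ is flat on $M$, then $\Phi_1(\omega)\circ\ell-\Phi_1(\omega)$ is constant on $I$ for each $I\Subset M$ and each affine embedding $\ell:\bar I\to M$. Hence $\Phi_1(\omega)$ is constant on $M$.

Consequently $\Phi_1(\omega\gamma)=\log\dot\gamma=\Phi(\omega\gamma)$ on $J$ whenever $\gamma(\bar J)\subset M$. Affine maps that agree on an open set agree everywhere. Since $J$ is arbitrary, $\Phi_1=\Phi$ and $F_1=cF+b$.

\medskip\noindent\textbf{Step 3: the kernel.} Write $\tilde\gamma=F\gamma F^{-1}$, so that $L\Psi(\gamma)=(\log\tilde\gamma')\circ F$. Then $P=\Psi^{-1}(\ker L)$ is the closed subgroup of those $\pi\in G$ for which $\tilde\pi$ is affine. The map $\pi\mapsto\tilde\pi$ is a continuous injection into the group of increasing affine maps that preserve the range of $F$. By invariance of domain, $\dim\ker L$ is at most $0$, $1$ or $2$, according as this range is bounded, a half-line or $\R$. In the bounded case, exponentiating and integrating $\Lambda_F(\bar\gamma)=\sum w_i\Lambda_F(\gamma_i)$ gives Eqn.~\eqref{eq:mean}.

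\medskip\noindent\textbf{Step 4: the range of $F$ is not $\R$.} Suppose that it is. The image of $P$ is a path-connected subgroup of the $ax+b$ group, hence a connected Lie subgroup \citep{yamabe1950}. All connected Lie subgroups of this group are closed. A continuous bijective homomorphism of Polish groups is a homeomorphism. So for $\pi\in P$,
\begin{equation}
\tilde\pi\to\id\quad\Longrightarrow\quad\pi\to\id\text{ in }G .
\label{eq:P}
\end{equation}

Given a small $\varepsilon>0$, choose $R$ and a smooth function $u$ supported in $(-R,0)$, with $|u'|\le\varepsilon$ and $\int u'^2\ge2$. Define $a_n^\pm\in G_c$ by
\[
\tilde a_n^\pm(x)=x\pm u(x-nR),\qquad n=0,1,2 .
\]
By letting $u$ oscillate rapidly, we make $\|u\|_\infty$ so small that $|a_n^\pm|\le3\varepsilon$. Let $\gamma_n$ be the $\Psi$-mean of $a_n^+$ and $a_n^-$ with equal weights, and put $v_n=\Psi(\gamma_n)$. As $\varepsilon\to0$, we have $v_n\to0$ and $\gamma_n\to\id$. Applying $L$ gives $\tilde\gamma_n=m_nk_n$, where $m_n$ is affine and
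\[
k_n(x)=x+\int_{-\infty}^x\Big(\sqrt{1-u'(y-nR)^2}-1\Big)dy .
\]
The maps $k_1$ and $k_2$ are the identity on $(-\infty,0]$, so $m_1,m_2\to\id$. On the other hand, $k_0(0)\le-\frac12\int u'^2\le-1$.

Choose $c\in G_c$ with $\tilde c(x)=x-R$ on $[-2R,3R]$. If $\tilde a$ is supported in $[-R,R]$, then $c^{-1}ac$ fixes $\Psi(c)$ by (L2). Expanding $\Psi(ac)=\Psi(c\cdot c^{-1}ac)$ by Eqn.~\eqref{eq:cocycle} gives
\[
\Psi(c^{-1}ac)=\Psi(a)c .
\]
In particular, $v_0c=v_1$ and $v_1c=v_2$. For $n=0,1$, define $b_n\in G_c$ by $\tilde b_n=k_n^{-1}k_{n+1}$. Then $\tilde b_0$ is supported in $[-R,R]$ and $b_1=c^{-1}b_0c$. Put $\eta_n=\gamma_{n+1}b_n^{-1}$, so that $\tilde\eta_n=m_{n+1}k_n$.

The vector $z=\Psi(\eta_0)-v_0$ lies in $\ker L$, so $zc=z$ by (L2). Eqn.~\eqref{eq:cocycle} gives $v_1=(v_0+z)b_0+\Psi(b_0)$. Applying $c$, we obtain $v_2=(v_1+z)b_1+\Psi(b_1)$, which says that $\Psi(\eta_1)=v_1+z$.

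Now $\eta_1=\pi\gamma_1$ with $\tilde\pi=m_2m_1^{-1}\to\id$. By Eqn.~\eqref{eq:P}, $\eta_1\to\id$. Hence $z\to0$, and so $\eta_0\to\id$. This contradicts
\[
\tilde\eta_0(0)=m_1(k_0(0))\le m_1(-1)\to-1 .
\]

\noindent\textbf{Step 5: time reversal.} If $\Psi$ is reversible, then $\Psi(\check\gamma)$ is a linear function of $\Psi(\gamma)$. For $F_1(t)=-F(1-t)$ we have $\Lambda_{F_1}(\gamma)(t)=\Lambda_F(\check\gamma)(1-t)$, which is therefore linear in $\Psi(\gamma)$. Step 2 gives $F_1=cF+b$ with $c>0$. Thus $F$ is bounded above if and only if it is bounded below. By Step 4, it is bounded. \hfill$\square$

\section{Proof of Theorem \ref{thm:iso}}
\label{app:iso}

Suppose that such an inner product exists. Each map $\Psi(\gamma)\mapsto\Psi(\gamma a)$ is a surjective isometry of a normed space, so it is affine by the Mazur--Ulam theorem. Hence $\Psi$ has the mean property, and the operators $v\mapsto va$ on $V$ preserve the inner product.

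Take $K\Subset J\Subset(0,1)$. By (L2) and (L3), there are $v\in V$ and $a\in G_K$ with $u=vD_a\ne0$. Given $n$, choose $K_1,\dots,K_n\Subset J$ with disjoint closures, and $c_j\in G_c$ mapping $K_j$ affinely onto $K$. Put
\[
a_j=c_j^{-1}ac_j\in G_{K_j},\qquad u_j=uc_j=(vc_j)D_{a_j}.
\]
Then $\|u_j\|_*=\|u\|_*$ and $|a_1\cdots a_n|=|a|$.

Let $g$ represent $Lv$. There is a continuous function on $\bar J$ that equals $g\circ c_j$ on each $K_j$ and is bounded by $\sup_K|g|$. By (L3) and the open mapping theorem, it represents $Lw$ on $\bar J$ for some $w\in V$ whose norm is bounded independently of $n$. By (L1) and (L2), $w\equiv vc_j$ on $K_j$, so $u_j=wD_{a_j}$. Proposition \ref{prop:local} now gives
\[
\sum_{j=1}^nu_j=wD_{a_1\cdots a_n},\qquad
\langle u_j,u_k\rangle=\langle w,\,wD_{a_k}D_{a_j^{-1}}\rangle=0\quad(j\ne k).
\]
By Lemma \ref{lem:cont} and the continuity of the inner product, $\|\sum_ju_j\|_*$ is bounded independently of $n$. By orthogonality it equals $\sqrt n\,\|u\|_*$. This is a contradiction. \hfill$\square$

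\section{Proof of Proposition \ref{prop:schw}}
\label{app:schw}

Write $\gamma(t)=tk(t)$, where $k(t)=\int_0^1\dot\gamma(tr)\,dr$ is positive and $C^2$. Then
\[
\Psi_S(\gamma)=S\gamma+\frac2t\,\frac{k'}{k}+\Big(\frac{k'}k\Big)^2
\]
lies in $V_S$ and depends continuously on $\gamma\in C^3$. The chain rule for the Schwarzian gives $\Psi_S(\gamma a)=\dot a^2\,\Psi_S(\gamma)\circ a+\Psi_S(a)$. This yields the mean property once $\Psi_S$ is known to be bijective.

Let $\nu=(1+i)/2$. If $\Psi_S(\gamma)=w$, then $y=\dot\gamma^{-1/2}\gamma^\nu$ solves
\[
y''+\tfrac12(t^{-2}+w)y=0 .
\]
It has the form $y=t^\nu m$ with $m\in C^2[0,1]$. For such $y$, the equation is equivalent to
\begin{equation}
m'(t)=-\tfrac12\,t^{-1-i}\int_0^ts^{1+i}w(s)m(s)\,ds .
\label{eq:volterra}
\end{equation}
For any $w=b/t+w_0\in V_S$, the right side is bounded by $C\sup_{[0,t]}|m|$. Picard iteration gives a unique solution with $m(0)=1$, and it depends continuously on $w$. This solution is $C^2$. Indeed, the term $b/t$ contributes $-\frac b2\int_0^1r^im(tr)\,dr$ to $m'$, which is $C^1$. The contribution of $w_0$ has the continuous derivative $-\frac12w_0m+\frac{1+i}2\int_0^1r^{1+i}(w_0m)(tr)\,dr$.

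Since $\log\gamma-2\arg y$ is constant, uniqueness in Eqn.~\eqref{eq:volterra} shows that $\Psi_S$ is injective. Conversely, given $w$, take the solution $m$ and put $y=t^\nu m$. The Wronskian $\operatorname{Im}(\bar yy')$ is constant, and letting $t\to0$ shows that it equals $1/2$. So $m$ has no zeros. Define $\gamma=c\,t\exp(2\arg m)$, with $c$ chosen so that $\gamma(1)=1$. Then $\dot\gamma/\gamma=|y|^{-2}$, so $\dot\gamma=c\exp(2\arg m)/|m|^2$ is positive and $C^2$. The function $\dot\gamma^{-1/2}\gamma^\nu$ is a constant multiple of $y$, and hence $\Psi_S(\gamma)=w$. These formulas also show that $\Psi_S^{-1}$ is continuous into $G$.

Finally, suppose that $\Lambda_F=L\Psi_S$ with $L$ linear. Let $\phi$ be smooth with compact support in $(0,1)$, and consider the four warpings
\[
\id\pm n^{-2}\phi\sin(nt),\qquad\id\pm n^{-2}\phi\cos(nt).
\]
They tend to the identity in $G$, so their values of $\Lambda_F$ tend to zero. For each of them, written as $\id+u$,
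\[
\Psi_S(\id+u)=u'''-u'''u'-\tfrac32u''^2+O(1/n).
\]
The average of the four values therefore tends to $\frac12\phi^2-\frac34\phi^2=-\phi^2/4$. Hence $\gamma_\phi=\Psi_S^{-1}(-\phi^2/4)$ satisfies $\Lambda_F(\gamma_\phi)=0$. A warping with this property is determined by its value and slope at $1/2$.

Now take $\phi=\sum_{j=1}^3s_j\phi_j$, with $s_j>0$ and nonzero $\phi_j$ of disjoint supports. We obtain a continuous injection of $(0,\infty)^3$ into $\R^2$, which contradicts invariance of domain. \hfill$\square$

\end{document}
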